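# Learning Koopman Eigenvalues from One Trajectory: the Parametric Rate at Every Smoothness and the Exact Minimax Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a stationary Markov chain on $[0,1]^d$ with a positive $\alpha$-Hölder transition density, and ask how accurately a simple eigenvalue $\lambda$ of its Koopman operator can be learned. Existing theory starts from independent transitions and treats a trajectory as a weaker source of data. We show that for eigenvalues the order is reversed. From $n$ independent transitions, the rate $n^{-1/2}$ is impossible when $\alpha<d/4$. From one trajectory of length $n$, it is attained for every $\alpha>0$ and every $d$, without reversibility, normality or knowledge of the invariant distribution. Outside a discrete set of values of $d/\alpha$, we also determine the local asymptotic minimax risk exactly, at every chain. The optimal variance is a step function of $d/\alpha$, exceeds the classical efficiency bound when $\alpha<d/4$, and grows like $|\lambda|^{-d/\alpha}$. Finally, we prove that $d/(2\alpha)$ consecutive states is the threshold at which independent short trajectories give the parametric rate.

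## 1 Introduction

The eigenvalues of the Koopman operator give the relaxation times and oscillation frequencies of a stochastic system. In molecular kinetics and other applications they are often the reason for learning the operator. The state space is typically of high dimension, so it matters whether eigenvalues suffer from the same curse of dimensionality as the operator itself.

Kostic et al. [1] formulated Koopman operator learning as regression in a reproducing kernel Hilbert space (RKHS). They control spectral errors by the excess risk, and transfer bounds from independent pairs $(X_0,X_1)$ to a trajectory by blocking. For compact self-adjoint operators, [2] derives eigenvalue bounds from a minimax optimal operator error, and these bounds inherit its nonparametric rate. Christensen [3] obtains efficient $\sqrt n$-estimation of a principal eigenvalue under conditions that make the approximation error negligible. Other work treats fixed dictionaries [4], the risk along one trajectory [5], and the consistency of estimators combining several lags [6]. None of these results identifies the best possible eigenvalue error when the smoothness is small compared with the dimension.

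In this paper we identify it. Let $\psi,\xi$ be right and left eigenfunctions of $\lambda$ with $\mathbb E[\xi(X_0)\psi(X_0)]=1$. The optimal asymptotic variance from one trajectory is $V_{\ell_*}$, where

$$
V_\ell=|\lambda|^{2-2\ell}\,\mathbb E\big|\xi(X_0)\big(\psi(X_\ell)-\lambda\psi(X_{\ell-1})\big)\big|^2,\qquad \ell_*=\max\Big\{1,\Big\lfloor \frac d{2\alpha}\Big\rfloor\Big\}. \tag{1}
$$

The dimension thus affects the constant and leaves the rate unchanged. The classical information bound is $V_1$. Such bounds are known to be unattainable in some rough models because the rate $n^{-1/2}$ fails [7, 8, 9]. Here the rate survives, and a larger finite bound takes the place of the classical one.

The proofs combine several existing ideas. Our estimator uses the Mori–Zwanzig recursion for memory operators, known in applications from [10, 11]. We remove its bias by a Taylor expansion on independent batches, as in [12]. The lower bound compares mixtures of random bumps, as in [9], and uses an induction from the theory of cluster expansions [13]. Its new element is a perturbation, called a relay, which passes a signal through a prescribed number of unresolved states. Each relay length accounts for one increment $V_j-V_{j-1}$.

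**Contributions.** **1)** We construct a $\sqrt n$-consistent, asymptotically normal eigenvalue estimator for every smoothness and dimension (Theorem 3). **2)** We prove a matching lower bound at every chain, which gives the exact minimax constant (Theorems 1 and 4). **3)** We find the critical length of independent short trajectories (Theorem 2).

**Notation.** We write $\mathcal X=[0,1]^d$. The Hölder norm $\|\cdot\|_\alpha$ controls the derivatives up to order $\lceil\alpha\rceil-1$ and the Hölder constant, with exponent $\alpha+1-\lceil\alpha\rceil$, of the highest ones. We identify $\mathbb C$ with $\mathbb R^2$ and put $z\cdot z'=\operatorname{Re}(\bar zz')$. For the invariant distribution $\pi$, the pairing $\langle f,g\rangle=\int fg\,d\pi$ is bilinear, $T^\dagger$ is the corresponding transpose, and $(f\otimes g)u=\langle g,u\rangle f$. The letter $c$ denotes constants that do not depend on $n$.

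## 2 Background on Koopman operator theory

Let $(X_t)$ be a stationary Markov chain whose transition density $p$ is positive and $\alpha$-Hölder on $\mathcal X\times\mathcal X$. It has a unique invariant distribution $\pi$, which we identify with its density. The Koopman operator and its transpose are

$$
Af(x)=\mathbb E[f(X_1)\mid X_0=x],\qquad A^\dagger f(y)=\mathbb E[f(X_0)\mid X_1=y].
$$

They are compact and in general not normal.

**Eigenfunctions and residuals.** Let $\lambda\notin\{0,1\}$ be an algebraically simple eigenvalue, with $A\psi=\lambda\psi$, $A^\dagger\xi=\lambda\xi$ and $\langle\xi,\psi\rangle=1$. The forward and backward residuals

$$
e(x,y)=\psi(y)-\lambda\psi(x),\qquad b(x,y)=\xi(x)-\lambda\xi(y)
$$

satisfy

$$
\mathbb E[e(X_0,X_1)\mid X_0]=0,\qquad \mathbb E[b(X_0,X_1)\mid X_1]=0. \tag{2}
$$

For $\ell\ge1$ define

$$
\Psi_\ell(x_0,\dots,x_\ell)=\lambda^{1-\ell}\,\xi(x_0)\,e(x_{\ell-1},x_\ell).
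$$

Let $N_\ell$ be the centred Gaussian vector in $\mathbb R^2$ with the same covariance $\Sigma_\ell$ as $\Psi_\ell(X_0,\dots,X_\ell)$. Then $\mathbb E|N_\ell|^2=V_\ell$.

## 3 Statistical learning framework

**Data.** A *trajectory* is a stationary sample $X_0,\dots,X_n$. A sample of *bursts of length $L$* consists of $n$ independent stationary copies of $(X_0,\dots,X_L)$, with $L$ fixed. The i.i.d. setting of [1] is $L=1$.

**Model.** Let $D$ be a closed disc containing neither $0$ nor $1$. The class $\mathcal P=\mathcal P(\alpha,M,D)$ consists of the transition densities such that

- $\|p\|_\alpha\le M$ and $p\ge 1/M$;
- $\|(z-A)^{-1}\|\le M$ on $L^2(dx)$ for all $z\in\partial D$;
- $D$ contains exactly one eigenvalue $\lambda(p)$, counted with algebraic multiplicity.

Let $B_\delta(p)$ be the set of transition densities $p'$ with $\|p'-p\|_\alpha\le\delta$. For any $p$ and $\lambda$ as in Section 2, there are $M$, $D\ni\lambda$ and $\delta>0$ with $B_\delta(p)\subset\mathcal P$. We always take $\delta$ this small.

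Let $w:\mathbb C\to[0,\infty)$ be a bounded, uniformly continuous loss with convex, symmetric sublevel sets, such as a truncated square. The local minimax risk from a trajectory is

$$
\mathcal R_n(\delta)=\inf_{\hat\lambda}\ \sup_{p'\in B_\delta(p)}\mathbb E_{p'}\,w\big(\sqrt n(\hat\lambda-\lambda(p'))\big).
$$

**Theorem 1.** *Let $p$ and $\lambda$ be as in Section 2. If $d/(2\alpha)\notin\{2,3,\dots\}$, then*

$$
\lim_{\delta\to0}\liminf_{n\to\infty}\mathcal R_n(\delta)=\lim_{\delta\to0}\limsup_{n\to\infty}\mathcal R_n(\delta)=\mathbb E\,w(N_{\ell_*}).
$$

*In the excluded cases both limits lie between $\mathbb E\,w(N_{\ell_*-1})$ and $\mathbb E\,w(N_{\ell_*})$. In all cases the upper bound is achieved by an estimator that depends only on $(\alpha,d,D)$ and has error $O_P(n^{-1/2})$ uniformly over $\mathcal P$.*

The next result shows that consecutive observations are necessary, and says how many.

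**Theorem 2.** *Suppose the data are $n$ bursts of length $L$.*

*(a) If $L+1>d/(2\alpha)$, some estimator has error $O_P(n^{-1/2})$ uniformly over $\mathcal P$.*

*(b) If $L+1<d/(2\alpha)$, let*

$$
\gamma_L=\frac{2(L+1)\alpha}{d+2(L+1)\alpha}<\frac12 .
$$

*Then for every $p$ and $\lambda$ as in Section 2, every $\delta>0$ and every $\gamma>\gamma_L$,*

$$
\liminf_{n\to\infty}\ \inf_{\hat\lambda}\ \sup_{p'\in B_\delta(p)}\mathbb P_{p'}\big(|\hat\lambda-\lambda(p')|>n^{-\gamma}\big)\ge\tfrac12 .
$$

**Remark 1.** For independent pairs and $\alpha<d/4$, no exponent better than $4\alpha/(4\alpha+d)$ is possible. Hence Theorem 1 cannot be obtained by reducing a trajectory to independent pairs.

**Remark 2.** The sequence $V_\ell$ is strictly increasing. For $\ell\ge2$ it is within a factor $M^2$ of $|\lambda|^{2-2\ell}(1-|\lambda|^2)\|\xi\|^2_{L^2(\pi)}\|\psi\|^2_{L^2(\pi)}$; see Appendix A. Roughness is therefore least costly for eigenvalues near the unit circle.

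## 4 Operator regression with memory

Fix a memory $\ell\ge1$ and $\varepsilon\in(0,1)$. Divide $\mathcal X$ into $m=\lceil n^{(1-\varepsilon)/d}\rceil^d$ equal cubes, called cells. Let $\mathcal H$ be the space of functions that are polynomials of degree less than $\lceil\alpha\rceil$ on each cell. With the inner product of $L^2(dx)$ it is an RKHS, with feature map $\phi$.

A *window* is a run $(x_0,\dots,x_\ell)$ of consecutive states. On a trajectory we use sliding windows. For bursts we assume $\ell\le L$ and take the first window of each burst. A set of windows gives a tuple $\widehat C=(\widehat C_0,\dots,\widehat C_\ell)$, where $\widehat C_t$ is the average of $\phi(x_0)\otimes\phi(x_t)$, with tensor products taken in $\mathcal H$.

**Memory operators.** Given a tuple $C$ with $C_0$ invertible, define $G_1,\dots,G_\ell$ recursively by

$$
C_t=\sum_{j=1}^tC_{t-j}G_j,\qquad t=1,\dots,\ell. \tag{3}
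$$

On empirical data, $G_1=C_0^{-1}C_1$ is the unregularized empirical risk minimizer of [1]. The other operators account for the part of the state that $\mathcal H$ does not resolve. Form the companion operator

$$
\mathcal G(C)(f_1,\dots,f_\ell)=\Big(\sum_{j=1}^\ell G_jf_j,\ f_1,\dots,f_{\ell-1}\Big).
$$

When it has exactly one eigenvalue in $D$, simple and interior, we call that eigenvalue $F(C)$.

**Bias correction.** Let $K=\lceil3/\varepsilon\rceil$ and split the data into batches $0,\dots,K$. On a trajectory, batches are intervals separated by $\lceil\log^2n\rceil$ steps. Each batch other than batch $1$ has $\lceil n/\log n\rceil$ windows, and batch $1$ has the remaining $n_1=n(1-o(1))$. With $\widehat C^{\,i}$ the tuple of batch $i$, set

$$
\hat\lambda_\ell=\sum_{k=0}^{K}\frac1{k!}\,F^{(k)}(\widehat C^{\,0})\big[\widehat C^{\,1}-\widehat C^{\,0},\dots,\widehat C^{\,k}-\widehat C^{\,0}\big]. \tag{4}
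$$

Here $F^{(k)}$ is the $k$-th derivative of $F$, which is computed by matrix perturbation formulas. If $F(\widehat C^{\,0})$ is undefined, we return the centre of $D$.

## 5 Learning bounds

**Theorem 3.** *For either type of data, uniformly over $\mathcal P$,*

$$
\hat\lambda_\ell-\lambda=\frac1{n_1}\sum_{W\in\text{batch }1}\Psi_\ell(W)+O\big(n^{-(1-\varepsilon)(\ell+1)\alpha/d}\big)+o_P(n^{-1/2}).
$$

*Sketch of the proof.* A transition into or out of the orthogonal complement of $\mathcal H$ has norm $O(m^{-\alpha/d})$. Recursion (3) accounts exactly for excursions into the complement with at most $\ell$ transitions. The remaining bias is $O(m^{-(\ell+1)\alpha/d})$. The batches in (4) allow $m$ to be almost as large as $n$ without changing the leading variance. Details are in Appendix B.

We add two comments.

1. The bias is negligible if $(\ell+1)\alpha/d>1/2$ and $\varepsilon$ is small. The least such memory is $\ell_*$.
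2. A lower bound on $\alpha$ suffices for the rate $n^{-1/2}$. An unnecessarily long memory only increases the constant.

**Lower bound.** The variance added by the memory cannot be avoided.

**Theorem 4.** *Let $p$ and $\lambda$ be as in Section 2. If $\ell=1$ or $\ell<d/(2\alpha)$, then $\liminf_n\mathcal R_n(\delta)\ge\mathbb E\,w(N_\ell)$ for every $\delta>0$.*

*Sketch of the proof.* We attach hidden random vectors to slightly more than $n$ cells and use them to carry a signal over $j$ transitions. Smoothness allows each transition an amplitude of nearly $n^{-\alpha/d}$. Hence the eigenvalue can move by $n^{-1/2}$ whenever $j<d/(2\alpha)$. After the hidden vectors are averaged out, the data behave like a chain of order $j$. The mixture therefore has score directions that no fixed smooth family of Markov chains has. Combining $j=1,\dots,\ell$ gives exactly the score $\Psi_\ell$. Details are in Appendix C.

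## 6 An explicit example

Let $\psi(x)=\sqrt{12}\,(x^{(1)}-1/2)$, where $x^{(1)}$ is the first coordinate, and let $p(x,y)=1+\lambda\psi(x)\psi(y)$ with $0<\lambda<1/3$. Then $\pi$ is uniform and $\xi=\psi$. Since $\mathbb E\psi^3=0$ and $\mathbb E\psi^4=9/5$, formula (1) gives $V_1=1-9\lambda^2/5$ and $V_\ell=\lambda^{2-2\ell}(1-\lambda^2)$ for $\ell\ge2$. For $\lambda=0.3$ and Lipschitz neighbourhoods ($\alpha=1$), Theorems 1 and 2 give:

| $d$ | Exponent from pairs | Shortest $L$ giving $n^{-1/2}$ | Exponent from a trajectory | Optimal variance |
|---|---|---|---|---|
| 3 | $1/2$ | 1 | $1/2$ | 0.838 |
| 5 | at most $4/9$ | 2 | $1/2$ | 10.1 |
| 7 | at most $4/11$ | 3 | $1/2$ | 112 |
| 9 | at most $4/13$ | 4 | $1/2$ | 1248 |

## 7 Conclusions

Any positive Hölder smoothness allows a simple Koopman eigenvalue to be learned at the parametric rate from one trajectory. The ratio $d/(2\alpha)$ determines both the length of the bursts that are needed and the optimal constant.

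Several questions remain open. We have not determined the constant when $d/(2\alpha)\in\{2,3,\dots\}$, nor whether bursts with $L+1=d/(2\alpha)$ give exactly $n^{-1/2}$. For shorter bursts, Theorems 2 and 3 only place the minimax exponent between $(L+1)\alpha/d$ and $\gamma_L$. Our lower bounds use non-reversible perturbations, so known reversibility may help. Finally, the results are asymptotic and require a transition density bounded above and below.

---

# Supplementary Material

Appendix A collects preliminary facts. Appendix B proves Theorem 3. Appendix C proves Theorems 4 and 2(b). Appendix D deduces Theorems 1 and 2(a).

## A Preliminaries

Constants in Appendices A and B are uniform over $\mathcal P$, and $L^r$ means $L^r(\pi)$.

**Mixing.** The density $\pi(y)=\int\pi(x)p(x,y)\,dx$ lies in $[1/M,M]$ and has bounded Hölder norm. The $t$-step densities $p_t$ also lie in $[1/M,M]$, and Doeblin's argument gives $|p_t(x,y)-\pi(y)|\le c\varrho^t$ for some $\varrho<1$. This has two consequences.

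- **(M1)** The average of $f$ over $N$ sliding or independent windows has variance at most $c\,\mathbb E|f|^2/N$.
- **(M2)** Any $q$ stretches of a trajectory, separated by at least $s$ steps, are within total variation distance $cq\varrho^s$ of independent copies.

**Resolvent.** We have

$$
(z-A)^{-1}=z^{-1}I+z^{-2}A+z^{-2}A(z-A)^{-1}A. \tag{5}
$$

On $\partial D$ the last two terms have uniformly bounded integral kernels. So the resolvent is bounded there on every $L^r$, and the Riesz projector $\psi\otimes\xi$ has a bounded kernel. Normalizing $\|\psi\|_\infty=1$ gives $\|\xi\|_\infty\le c$. The eigenvalue equations then give $\|\psi\|_\alpha+\|\xi\|_\alpha\le c$.

**Decomposition of $\Psi_\ell$.** As functions of a window $(x_0,\dots,x_\ell)$, let

$$
\Phi_1=\xi(x_{\ell-1})\,e(x_{\ell-1},x_\ell),\qquad \Phi_j=\lambda^{1-j}\,b(x_{\ell-j},x_{\ell-j+1})\,e(x_{\ell-1},x_\ell)\quad(2\le j\le\ell).
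$$

Their sum telescopes:

$$
\Psi_\ell=\Phi_1+\dots+\Phi_\ell. \tag{6}
$$

For $j\ge2$, (2) shows that $\Phi_j$ has mean zero given $X_{\ell-j+1},\dots,X_\ell$. These states determine $\Phi_1,\dots,\Phi_{j-1}$, so the $\Phi_j$ are uncorrelated vectors in $\mathbb R^2$. Since $p>0$ and $\psi,\xi$ are not constant, both residuals have positive conditional variance, and no $\Phi_j$ vanishes almost surely. Thus $V_\ell$ is strictly increasing. The rest of Remark 2 follows from $M^{-2}\le p_t/\pi\le M^2$ and $\mathbb E|e|^2=(1-|\lambda|^2)\|\psi\|_{L^2}^2$.

**Quoted results.** We use the following standard theorems.

- *Matrix Bernstein inequality* [14]. Let $Y_1,\dots,Y_N$ be independent centred $q\times q$ matrices with $\|Y_i\|\le R$ and $\|\mathbb EY_iY_i^*\|,\|\mathbb EY_i^*Y_i\|\le v$. Their average has norm above $u$ with probability at most $2q\exp(-Nu^2/(2v+2Ru/3))$.
- *Martingale central limit theorem* [15]. Consider a uniformly bounded array of martingale differences $Y_1,\dots,Y_n$ in $\mathbb R^2$. If $n^{-1}\sum Y_tY_t^\top\to\Sigma$ in probability, then $n^{-1/2}\sum Y_t\Rightarrow\mathcal N(0,\Sigma)$.
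- *Asymptotic minimax theorem* [16]. Let $I\subset\mathbb R^2$ be finite with $0\in I$. Suppose that under $Q_{n,0}$ we have $S_n\Rightarrow\mathcal N(0,\Sigma)$ and, for $h\in I$,
$$
\log\frac{dQ_{n,h}}{dQ_{n,0}}=h\cdot S_n-\tfrac12\,h\cdot\Sigma h+o_P(1). \tag{7}
$$
Then the lower limit of the minimax $w$-risks for estimating $\Sigma h$ over $I$ is at least the minimax risk in the experiment $\{\mathcal N(\Sigma h,\Sigma):h\in I\}$. The supremum of the latter over finite $I$ is $\int w\,d\mathcal N(0,\Sigma)$.

## B Analysis of the estimator

Replacing the inner product of $\mathcal H$ by that of $L^2(\pi)$ multiplies all covariances on the left by one fixed invertible operator. This changes neither the $G_j$ nor (4), so we use the inner product of $L^2(\pi)$ in the analysis.

Let $P$ be the orthogonal projector onto $\mathcal H$, let $k(x,y)=k_x(y)$ be its kernel, and put $Q=I-P$. The kernel vanishes unless $x$ and $y$ share a cell, and $|k|\le cm$. Hence $P$ is bounded on every $L^r$. Operators on $\mathcal H$ are extended to $L^r$ by composing with $P$. The empirical tuples are averages of

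$$
T(x)=(k_{x_0}\otimes k_{x_t})_{t=0}^\ell ,
$$

and their mean $C$ has entries $C_t=PA^tP$.

Put $\eta=m^{-\alpha/d}$. Taylor approximation on each cell gives $\|Qf\|_\infty\le c\eta\|f\|_\alpha$. Applying this in each variable to $p(x,y)/\pi(y)$, the kernel of $A$ with respect to $\pi$, gives

$$
\|QA\|_{L^r\to L^r}+\|AQ\|_{L^r\to L^r}\le c\eta,\qquad 1\le r\le\infty. \tag{8}
$$

We measure operators by the norm

$$
\|S\|_*=\max\{\|S\|_{L^4\to L^4},\ \|S^\dagger\|_{L^4\to L^4}\},
$$

and tuples by the largest norm of an entry. This norm is submultiplicative. For functions of a window, $\|\cdot\|_2$ denotes the stationary $L^2$ norm.

### B.1 The eigenvalue functional

**Lemma 1.** *There is $\rho>0$ such that, for all large $m$, $F$ is defined and analytic on the ball $\|C'-C\|_*<\rho$ of complex tuples. Let $\mathcal I(C')$ be the function $x\mapsto F^{(1)}(C')[T(x)]$. Then*

1. *$\|\mathcal I(C')\|_2\le c$ throughout the ball;*
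2. *$|F(C)-\lambda|\le c\eta^{\ell+1}$;*
3. *$\|\mathcal I(C)-\Psi_\ell\|_2\le c\eta$.*

*Proof.* Induction on $t$ gives

$$
A^t=\sum_{j=1}^tA^{t-j}PA(QA)^{j-1}+(QA)^t .
$$

Multiplying by $P$ on both sides shows that the solution of (3) at $C$ is $G_j=PA(QA)^{j-1}P$. By (8), $\|G_1-A\|_*\le c\eta$ and $\|G_j\|_*\le c\eta$ for $j\ge2$. Since $C_0$ is the identity of $\mathcal H$, the $G_j(C')$ are analytic, bounded and Lipschitz on a ball of fixed radius around $C$.

Therefore $\mathcal G(C')$ is within $c(\eta+\|C'-C\|_*)$ of the operator

$$
\mathcal A(f_1,\dots,f_\ell)=(Af_1,f_1,\dots,f_{\ell-1}).
$$

Extending $\mathcal G(C')$ from $\mathcal H^\ell$ to $(L^4)^\ell$ does not change its nonzero spectrum, because the induced map on the quotient is nilpotent.

The resolvent of $\mathcal A$ is bounded on $\partial D$. Its only eigenvalue in $D$ is the simple eigenvalue $\lambda$, with right and left eigenvectors $v^\circ=(\lambda^{1-j}\psi)_j$ and $u^\circ=(\xi,0,\dots,0)$. For small $\rho$ and $\eta$, the Riesz projector $\Pi$ of $\mathcal G(C')$ for $D$ is thus close to $v^\circ\otimes u^\circ$ and has rank one. So $F$ is defined and analytic. The eigenvectors $v=\Pi v^\circ$ and $u=\Pi^\dagger u^\circ$ satisfy

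$$
\|v-v^\circ\|_{L^4}+\|u-u^\circ\|_{L^4}\le c(\eta+\|C'-C\|_*). \tag{9}
$$

If $\dot G_j$ is the derivative of $G_j$ in a direction $H$, then

$$
F^{(1)}(C')[H]=\frac1{\langle u,v\rangle}\sum_{j=1}^\ell\langle u_1,\dot G_jv_j\rangle. \tag{10}
$$

*Part 1.* Each $\dot G_j$ is a sum of a bounded number of terms $SH_tS'$, where $S,S'$ are operators on $\mathcal H$ of bounded $*$-norm. For $H=T(x)$, such a term contributes $(S^\dagger u_1)(x_0)\,(S'v_j)(x_t)$. Both factors are bounded in $L^4$, so their product is bounded in $L^2$.

*Part 2.* Iterating $\lambda Q\psi=QAP\psi+QAQ\psi$ gives

$$
Q\psi=\sum_{i=1}^{\ell-1}\lambda^{-i}(QA)^iP\psi+\lambda^{1-\ell}(QA)^{\ell-1}Q\psi .
$$

Substituting this in $\lambda P\psi=PAP\psi+PAQ\psi$ yields

$$
\lambda P\psi=\sum_{j=1}^\ell\lambda^{1-j}G_jP\psi+\lambda^{1-\ell}P(AQ)^\ell Q\psi .
$$

The last term is $O(\eta^{\ell+1})$, by (8) and $\|Q\psi\|_\infty\le c\eta$. Hence $\tilde v=(\lambda^{1-j}P\psi)_j$ satisfies $(\mathcal G(C)-\lambda)\tilde v=O(\eta^{\ell+1})$. Pairing with $u$ and using $\langle u,\tilde v\rangle=1+O(\eta)$ proves the claim.

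*Part 3.* Write $C(s)=\sum_tC_ts^t$, and define $G(s)$ and $H(s)$ likewise. Recursion (3) says that $C(s)(P-G(s))=C_0$ modulo $s^{\ell+1}$. Differentiating at $C$, where $C_0=P$, gives

$$
\dot G(s)=(P-G(s))\big[H(s)(P-G(s))-H_0\big]\pmod{s^{\ell+1}}.
$$

Insert this in (10) with $H=T(x)$. By (8) and (9), with an error $O(\eta)$ in each $L^4$ factor, we may replace $u_1$ by $\xi$, $v_j$ by $\lambda^{1-j}\psi$, and $P-G(s)$ by $1-\lambda s$. Put $Y_0=0$ and $Y_t=\xi(x_0)e(x_{t-1},x_t)$ for $t\ge1$. Up to $O(\eta)$ in $L^2$, expression (10) becomes

$$
\sum_{j=1}^\ell\lambda^{1-j}(Y_j-\lambda Y_{j-1})=\lambda^{1-\ell}Y_\ell=\Psi_\ell(x).\qquad\square
$$

### B.2 Concentration

**Lemma 2.** *With probability tending to one, $\|\widehat C^{\,i}-C\|_*\le n^{-\varepsilon/5}$ for all $i\le K$.*

*Proof.* On a trajectory, split each batch into $\lceil\log^2n\rceil$ arithmetic progressions of windows. By (M2), each progression may be treated as an independent sample, at a total cost smaller than any power of $n$. Each has size at least $n/(2\log^3n)$. For bursts no splitting is needed.

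The operator $Y=k_{X_0}\otimes k_{X_t}$ has $L^2$ operator norm at most $cm$. Also $\mathbb EYY^*\preceq cm\,\mathbb E[k_{X_0}\otimes k_{X_0}]=cmP$, and the same holds for $\mathbb EY^*Y$. The Bernstein inequality and a union bound give, with probability tending to one,

$$
\|\widehat C_t^{\,i}-C_t\|_{L^2\to L^2}\le c\,n^{-\varepsilon/2}\log^2n .
$$

The scalar version shows in the same way that, for each position in the window, every cell has empirical frequency at most $c/m$. Since $k$ is local and $|k|\le cm$, both $\widehat C_t^{\,i}$ and its transpose then have bounded norm on $L^\infty$. The same is true of $C_t$. Riesz–Thorin interpolation between $L^2$ and $L^\infty$ bounds the $*$-norm of the error by $cn^{-\varepsilon/4}\log n$. $\square$

### B.3 Proof of Theorem 3

By (M2) we may assume that the batches are independent. The maps $F$ and $\mathcal I$ are bounded and analytic on the ball of Lemma 1. By Cauchy's estimates, their derivatives of any fixed order are bounded on the ball of radius $\rho/2$.

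Put $H=C-\widehat C^{\,0}$ and $E^i=\widehat C^{\,i}-C$, so that the arguments in (4) are $H+E^i$. If all $E^i$ are replaced by zero, (4) becomes the Taylor polynomial for $F(C)$ at $\widehat C^{\,0}$. On the event of Lemma 2, this differs from $F(C)$ by at most $cn^{-(K+1)\varepsilon/5}=o(n^{-1/2})$.

Telescoping in the arguments, the rest of (4) is the sum over $1\le i\le k\le K$ of

$$
\frac1{k!}F^{(k)}(\widehat C^{\,0})\big[H,\dots,H,\ E^i,\ H+E^{i+1},\dots,H+E^k\big]. \tag{11}
$$

Condition on all batches except batch $i$, and suppose they satisfy the bound of Lemma 2. By the symmetry of $F^{(k)}$, (11) is a centred average over batch $i$ of a fixed function. Up to the factor $1/k!$, that function is $\mathcal I^{(k-1)}(\widehat C^{\,0})$ applied to the other $k-1$ arguments. Its $L^2$ norm is at most $cn^{-(k-1)\varepsilon/5}$.

For $k\ge2$, (M1) bounds the conditional variance of (11) by $cn^{-1-2\varepsilon/5}\log n$. These terms are therefore $o_P(n^{-1/2})$.

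For $k=1$ the function is $\mathcal I(\widehat C^{\,0})$, which is within $c(\eta+n^{-\varepsilon/5})$ of $\Psi_\ell$ in $L^2$. Since $\mathbb E\Psi_\ell=0$, (M1) shows that this term is the average of $\Psi_\ell$ over batch $1$, plus $o_P(n^{-1/2})$. Part 2 of Lemma 1 completes the proof. $\square$

## C Lower bounds

Fix $p$ and $\lambda$. In this appendix the grid has $m\asymp n^\beta$ cells with $\beta>1$, and $\kappa=n^{-\gamma'}$ with $0<\gamma'\le1/2$. The exponents are chosen in C.4 and C.5.

### C.1 Relays

Write $y^\circ$ for the centre of the cell containing $y$. Choose a smooth function $\chi$ on $\mathcal X$ with the following properties.

- It satisfies $|\chi|\le1$, vanishes near cell boundaries, and has integral zero on each cell.
- It satisfies $\chi^2=1$ outside a set of measure $O(1/\log n)$.
- Its derivatives of each order $q$ are $O((m^{1/d}\log n)^q)$.

A smoothed step function, odd about the centre of each cell, has these properties.

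A *relay* has a length $j\ge2$ and a phase $\tau\in\mathbb C$ with $|\tau|=1$. For each cell and each $i=1,\dots,j-1$, it carries an independent *spin*, uniform on the circle of radius $\sqrt2$ in $\mathbb R^2$. Spins have mean zero and identity covariance. Let $U_i(x)$ be $\chi(x)$ times the $i$-th spin of the cell of $x$. The kernel of the relay is

$$
R(x,y)=p(x,y^\circ)\Big[\overline{b(x,y^\circ)}\cdot U_1(y)+\sum_{i=2}^{j-1}U_{i-1}(x)\cdot U_i(y)\Big]+p(x,y)\;U_{j-1}(x)\cdot\big(\tau e(x,y)\big).
$$

We call its $j$ summands *links* $1,\dots,j$. Every link integrates to zero in $y$. For link $j$ this is (2), and for the others it follows from the choice of $\chi$.

Take a fixed finite family of relays of lengths at most $\ell$, with independent spins denoted collectively by $\omega$. For a constant $\Lambda>0$ and $h\in\mathbb R^2$, define

$$
p_\omega(x,y)=p(x,y)+\kappa\,p(x,y)\;h\cdot\big(\xi(x)e(x,y)\big)+\sum_{\text{relays}}(\Lambda\kappa)^{1/j}R(x,y). \tag{12}
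$$

We call the second term the *direct link*. Its Hölder norm is $O(\kappa)$, while $\|R\|_\alpha\le c(m^{1/d}\log n)^\alpha$. If there is at least one relay, we assume

$$
\beta\alpha/d<\gamma'/\ell. \tag{13}
$$

Then $\|p_\omega-p\|_\alpha\to0$ uniformly in $\omega$. In particular, $p_\omega$ is a transition density in $B_\delta(p)$ for large $n$.

Let $\theta$ denote $h$ together with the phases, and define the function of a window

$$
\sigma_\theta=h\cdot\Phi_1+\Lambda\sum_{\text{relays}}\operatorname{Re}\big(\tau\lambda^{j-1}\Phi_j\big). \tag{14}
$$

### C.2 The perturbed eigenvalue

**Lemma 3.** *For random $\omega$,*

$$
\lambda(p_\omega)=\lambda+\kappa\,\mathbb E[\Psi_\ell\,\sigma_\theta]+o_P(\kappa),
$$

*where the expectation is under $p$. The invariant density satisfies $\|\pi_\omega/\pi-1\|_{L^2}\to0$ uniformly in $\omega$. If $h=0$, then $\mathbb E_\omega\|\pi_\omega/\pi-1\|_{L^2}^2\le c/m$.*

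*Proof.* Let $\Delta$ be the operator with Lebesgue kernel $p_\omega-p$, so that $\|\Delta\|\le c\kappa^{1/\ell}$. The reduced resolvent $S_z=(z-A)^{-1}(I-\psi\otimes\xi)$ is analytic in $D$. By (5) and the maximum principle, $S_z=z^{-1}I+K_z$, where $K_z$ has a uniformly bounded kernel.

Let $z=\lambda(p_\omega)$, and normalize its eigenfunction by $\langle\xi,\psi_\omega\rangle=1$. Then $\psi_\omega=\psi+S_z\Delta\psi_\omega$ and $z-\lambda=\langle\xi,\Delta\psi_\omega\rangle$. Hence

$$
z-\lambda=f(z)+o(\kappa),\qquad f(z):=\sum_{q=1}^{\ell}\big\langle\xi,\Delta(S_z\Delta)^{q-1}\psi\big\rangle . \tag{15}
$$

We first estimate $f$ at deterministic $z\in D$. Expand $\Delta$ into links, $S_z$ into its two parts, and the dot products into coordinates. This gives a bounded number of terms of the form

$$
\langle\xi,\ W_0K_1W_1\cdots K_sW_s\,\psi\rangle .
$$

The $K_i$ have bounded deterministic kernels. Each $W_i$ is multiplication by a product of at most two coordinates of the fields $U$, and its restrictions to different cells are independent.

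For bounded kernels $K,K'$, every entry of the kernel of $K(W-\mathbb EW)K'$ is a sum of $m$ independent centred terms of size $O(1/m)$. So the Hilbert–Schmidt norm of this operator has second moment $O(1/m)$. The same bound applies at the two ends, with $\xi$ or $\psi$ in place of a kernel. We can thus replace the $W_i$ by their means, one at a time. This produces a deterministic analytic function $f_0$ with $\mathbb E|f(z)-f_0(z)|\le cm^{-1/2}$ on $D$. By Cauchy's formula, the supremum of $|f-f_0|$ over a fixed neighbourhood of $\lambda$ is $O_P(m^{-1/2})=o_P(\kappa)$.

The mean of $W_i$ vanishes unless $W_i=1$ or $W_i$ is the square of one coordinate. In the latter case it equals $\chi^2$. So in every nonzero term of $f_0$, relay links occur only in complete runs $1,\dots,j$, joined by the part $z^{-1}I$ of $S_z$. Each such run carries a factor $\kappa$, as does each direct link. Terms with two or more of these pieces are $O(\kappa^2)$.

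Now $z\to\lambda$, $\chi^2\to1$ in $L^1$, and $p,b$ are uniformly continuous. A term consisting of a single run is therefore

$$
\Lambda\kappa\,\lambda^{1-j}\,\mathbb E\Big[\xi(X_0)\,\operatorname{Re}\big(\tau\,b(X_0,X_1)\,e(X_{j-1},X_j)\big)\,\psi(X_j)\Big]+o(\kappa).
$$

By (2), we can replace $\psi(X_j)$ by $e(X_{j-1},X_j)$, and then $\xi(X_0)$ by $b(X_0,X_1)$. The main term becomes $\Lambda\kappa\,\mathbb E[\Phi_j\operatorname{Re}(\tau\lambda^{j-1}\Phi_j)]$. Likewise, a single direct link gives $\kappa\,\mathbb E[\Phi_1\,(h\cdot\Phi_1)]$. The $\Phi_j$ are uncorrelated, so (6) and (15) prove the first claim.

Finally, $g=\pi_\omega/\pi-1$ has mean zero and satisfies $(I-A^\dagger-\Delta^\dagger)g=\Delta^\dagger1$. Since $I-A^\dagger$ is invertible on mean-zero functions, $\|g\|_{L^2}\le c\|\Delta^\dagger1\|_{L^2}\to0$. Link $1$ of a relay contributes zero to $\Delta^\dagger1$, by (2). Every other relay link contributes an integral in $x$ against some $U_i(x)$, which has second moment $O(1/m)$. This proves the last claim. $\square$

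### C.3 The mixture likelihood

The following is a standard cluster-expansion argument; see [13].

**Lemma 4.** *Let $(g_i)$ be complex random variables indexed by a finite graph of maximal degree at most $q\ge1$. Suppose that families indexed by disjoint, non-adjacent vertex sets are independent. Put $Z(S)=\mathbb E\prod_{i\in S}(1+g_i)$. There is $\delta_q>0$ such that, if all $|g_i|\le\delta_q$, then $Z(S)\ne0$ and $|Z(S)/Z(S\setminus\{i\})-1|\le1/2$ for all $S$ and $i\in S$.*

*Proof.* Use induction on $|S|$. Expand the product, and group the subsets containing $i$ by the connected component $\Gamma$ of $i$. With $\Gamma^+$ the union of $\Gamma$ and its neighbours,

$$
Z(S)-Z(S\setminus\{i\})=\sum_{\Gamma}\mathbb E\Big[\prod_{v\in\Gamma}g_v\Big]\,Z(S\setminus\Gamma^+).
$$

The induction hypothesis gives $|Z(S\setminus\Gamma^+)|\le2^{(q+1)|\Gamma|}|Z(S\setminus\{i\})|$. At most $q^{2s}$ connected sets of size $s$ contain $i$. It suffices to choose $\delta_q$ so that $\sum_{s\ge1}(q^22^{q+1}\delta_q)^s\le1/2$. $\square$

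Let $Q_\theta$ be the law of the data when $\omega$ is drawn once, all transitions follow $p_\omega$, and the initial states are drawn independently from the unperturbed $\pi$. List the observations in order, burst after burst if there are several. Let $(x_i,y_i)$ be the $i$-th transition, and put

$$
Z_t^\theta=\mathbb E_\omega\prod_{i\le t}\frac{p_\omega(x_i,y_i)}{p(x_i,y_i)},\qquad r_t^\theta=\frac{Z_t^\theta}{Z_{t-1}^\theta}.
$$

Under $Q_\theta$, the conditional density of $y_t$ given the past is $p(x_t,y_t)\,r_t^\theta$. Since $r_t^\theta$ is a posterior average of $p_\omega/p$, it tends to $1$ uniformly.

At stage $t$, call an observation *alone* if no other observation up to and including $y_t$ lies in its cell.

**Lemma 5.** *Fix $\theta,\theta'$ and an integer $B$. Suppose that no cell contains more than $B$ of the observations up to $y_t$. The following hold uniformly in $t$ and in the data.*

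1. *$|r_t^\theta-r_t^{\theta'}|\le c\kappa$.*
2. *On a trajectory, suppose the last $\ell+1$ observations are alone and have $\chi^2=1$. Then $r_t^\theta-r_t^{\theta'}=\kappa(\sigma_\theta-\sigma_{\theta'})+o(\kappa)$, with (14) evaluated on these observations.*
3. *For bursts, suppose $h=h'=0$ and all relays are longer than $L$. If the observations of the current burst are alone, then $r_t^\theta=r_t^{\theta'}$.*

*Proof.* Let $J=\ell!$. In (12), replace $\kappa$ by $\zeta^J$ and $\kappa^{1/j}$ by $\zeta^{J/j}$, where $\zeta$ is complex. Then $Z_t^\theta$ is a polynomial in $\zeta$ with constant term $1$.

The variable $g_i=p_\omega(x_i,y_i)/p(x_i,y_i)-1$ depends on the spins of at most two cells, and $|g_i|\le c|\zeta|$ for $|\zeta|\le1$. Joining transitions that share a cell gives a graph of degree at most $4B$. By Lemma 4, $r_t^\theta$ is analytic, with $|r_t^\theta-1|\le1/2$, on a disc $|\zeta|\le\zeta_0$ that does not depend on $n$, $t$ or the data.

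Expand the product defining $Z_t^\theta$ into monomials, each assigning at most one link to each transition. Suppose link $i$ of some relay does not occur in a monomial. We claim that the expectation of the monomial does not depend on that relay's phase $\tau$. For $i=j$ this is clear. For $i<j$, multiply the spins with indices $i,\dots,j-1$ by $\tau$ in every cell. This preserves their joint law, removes $\tau$ from link $j$, and leaves all other links that occur unchanged.

So a monomial can depend on $\theta$ only if it contains a direct link or every link of some relay. In either case its degree in $\zeta$ is at least $J$. Hence $Z_t^\theta-Z_t^{\theta'}=s_t\zeta^J+\cdots$ for some coefficient $s_t$, and

$$
r_t^\theta-r_t^{\theta'}=(s_t-s_{t-1})\,\zeta^J+O(|\zeta|^{J+1}).
$$

By Cauchy's estimates, the coefficient and the remainder are bounded uniformly for $|\zeta|\le\zeta_0/2$. Setting $\zeta=\kappa^{1/J}$ proves part 1.

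The coefficient $s_t-s_{t-1}$ comes from monomials of degree exactly $J$ that use transition $t$. One is the direct link at $t$. Each of the others uses every link of a single relay exactly once. Its expectation is zero unless, for each $i<j$, the transition carrying link $i$ ends in the cell where the transition carrying link $i+1$ starts.

In part 2, $y_t$ is alone, so transition $t$ must carry link $j$. The preceding observations are also alone, so transitions $t-1,\dots,t-j+1$ must carry links $j-1,\dots,1$. Averaging over the spins gives $\Lambda\operatorname{Re}(\tau\lambda^{j-1}\Phi_j)+o(1)$, where the error comes from replacing cell centres by the points themselves. This proves part 2.

In part 3, both $Z_t^\theta$ and $Z_{t-1}^\theta$ factor into a common contribution from the earlier bursts and a contribution from the current one. The current burst has too few transitions to contain every link of a relay, so its contribution does not depend on $\theta$. $\square$

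Under every $Q_\theta$, each observation has a bounded conditional density given the past. The probability that some cell receives more than $B$ observations is thus at most $m(cn/m)^{B+1}$. Since $\beta>1$, we can fix $B$ so that this tends to zero. Also, any given observation shares its cell with another with probability $O(n/m)$.

Let $O_t$ be the event that no cell contains more than $B$ observations before $y_t$. This event is determined by the past, and on it Lemma 5 applies with $B+1$ in place of $B$.

### C.4 Proof of Theorem 4

Take $\kappa=n^{-1/2}$ and two relays of each length $j=2,\dots,\ell$. If $\ell\ge2$, the hypothesis $\ell<d/(2\alpha)$ lets us choose $\beta>1$ satisfying (13). If $\ell=1$, there are no relays and any $\beta>1$ will do.

Fix a finite set $I\subset\mathbb R^2$ containing $0$. Every complex number of modulus at most $2$ is a sum of two phases. So, for a large enough $\Lambda$ and each $h\in I$, we can choose the phases of the two relays of length $j$ to satisfy

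$$
\Lambda(\tau+\tau')\lambda^{j-1}=\bar h .
$$

By (6) and (14), $\sigma_\theta=h\cdot\Psi_\ell$. Write $Q_h$ and $r_t^h$ for the corresponding objects. Lemma 3 gives

$$
\sqrt n\,(\lambda(p_\omega)-\lambda)=\Sigma_\ell h+o_P(1). \tag{16}
$$

We now verify (7), working under $Q_0$. The variables

$$
d_t=(r_t^h/r_t^0-1)\,\mathbf 1_{O_t}
$$

are martingale differences, and $|d_t|\le cn^{-1/2}$ by Lemma 5.

For $t\ge\ell$, let $Y_t$ be $\Psi_\ell(X_{t-\ell},\dots,X_t)$ minus its conditional mean given the past, and let $Y_t=0$ for $t<\ell$. That conditional mean is uniformly $o(1)$, by (2) and $r_t^0\to1$. Given $\omega$, the chain mixes at a uniform geometric rate, and its transition and invariant densities converge to $p$ and $\pi$. Hence $n^{-1}\sum Y_tY_t^\top\to\Sigma_\ell$ in probability, and

$$
S_n:=n^{-1/2}\sum_tY_t\Rightarrow N_\ell .
$$

The event $O_t$ and the conditions of part 2 of Lemma 5 hold with probability $1-o(1)$, uniformly in $t\ge\ell$. Together with boundedness, this gives

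$$
\sum_{t=1}^n\mathbb E\big|d_t-n^{-1/2}\,h\cdot Y_t\big|^2\to0 .
$$

By orthogonality of martingale differences, $\sum d_t=h\cdot S_n+o_P(1)$. By Cauchy–Schwarz, $\sum d_t^2=h\cdot\Sigma_\ell h+o_P(1)$. With probability tending to one all the $O_t$ occur, and then

$$
\log\frac{dQ_h}{dQ_0}=\sum_t\log(1+d_t)=h\cdot S_n-\tfrac12\,h\cdot\Sigma_\ell h+o_P(1).
$$

This is (7).

For each $h\in I$, the maximal risk of an estimator over $B_\delta(p)$ is at least its average risk under the chains $p_\omega$. By Lemma 3, replacing the initial law $\pi_\omega$ by $\pi$ changes this average by $o(1)$. By (16) and the uniform continuity of $w$, the average is then

$$
\mathbb E_{Q_h}\,w\big(\sqrt n(\hat\lambda-\lambda)-\Sigma_\ell h\big)+o(1),
$$

uniformly over estimators. Applying the asymptotic minimax theorem and taking the supremum over $I$ completes the proof. $\square$

### C.5 Proof of Theorem 2(b)

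Put $\ell=L+1$ and choose $\gamma'\in(\gamma_L,\min\{\gamma,1/2\})$. The inequality $\gamma'>\gamma_L$ is equivalent to $2-2\gamma'<\gamma'd/(\ell\alpha)$. Choose $\beta$ strictly between these two numbers. Then $\beta>1$, condition (13) holds, and $n^2\kappa^2/m\to0$.

Use $h=0$, $\Lambda=1$ and one relay of length $\ell$, with phase $\tau$ or $-\tau$. Since $\Phi_\ell$ is not almost surely zero, we can choose $\tau$ so that

$$
\mu=\mathbb E\big[\Phi_\ell\operatorname{Re}(\tau\lambda^{\ell-1}\Phi_\ell)\big]\neq0 .
$$

By Lemma 3, the eigenvalue under the two priors is $\lambda\pm\kappa\mu+o_P(\kappa)$. Moreover $n\,\mathbb E_\omega\|\pi_\omega/\pi-1\|_{L^2}^2\le cn/m\to0$. So drawing all $n$ initial states from $\pi$ rather than $\pi_\omega$ changes the law of the data by $o(1)$ in total variation. It remains to compare the two mixtures $Q_+$ and $Q_-$.

Let $Q_-'$ use the conditional density of $Q_-$ at transition $t$ when $O_t$ holds, and that of $Q_+$ otherwise. The total variation distance between $Q_-'$ and $Q_-$ tends to zero.

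Apply the chain rule to $\mathrm{KL}(Q_+\Vert Q_-')$ and bound each conditional divergence by the corresponding chi-square divergence. By parts 1 and 3 of Lemma 5, the two conditional densities differ by at most $c\kappa$. They differ only when an observation of the current burst is not alone, which has probability $O(n/m)$. Hence

$$
\mathrm{KL}(Q_+\Vert Q_-')\le c\,nL\,\kappa^2\,\frac nm\to0 .
$$

By Pinsker's inequality, every test between the two priors has average error $1/2-o(1)$. Since $n^{-\gamma}=o(\kappa)$, an estimate with error at most $n^{-\gamma}$ identifies the sign, except on an event of probability $o(1)$. This proves the claim. $\square$

## D Proofs of Theorems 1 and 2(a)

We always have $\ell_*+1>d/(2\alpha)$, so we can choose $\varepsilon$ with $(1-\varepsilon)(\ell_*+1)\alpha/d>1/2$. Theorem 3 then gives, uniformly over $\mathcal P$,

$$
\sqrt n\,(\hat\lambda_{\ell_*}-\lambda)=\frac{\sqrt n}{n_1}\sum_{W\in\text{batch }1}\Psi_{\ell_*}(W)+o_P(1). \tag{17}
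$$

By (M1), the right side is uniformly bounded in probability. If $L+1>d/(2\alpha)$, then $\ell_*\le L$, so the estimator can be computed from bursts. This proves Theorem 2(a) and the uniform rate in Theorem 1.

On a trajectory, the summands in (17) are bounded martingale differences, by (2). Take any sequence $p_n\in B_\delta(p)$. By the Arzelà–Ascoli theorem, a subsequence converges uniformly to some $p'\in B_\delta(p)$. Along it, the eigenvalue, the kernel of its Riesz projector and the invariant density converge, and hence so does the covariance $\Sigma_{\ell_*}$. By (M1) and the martingale central limit theorem, (17) converges in law along this subsequence to the Gaussian vector $N_{\ell_*}(p')$ associated with $p'$. Therefore

$$
\limsup_{n\to\infty}\mathcal R_n(\delta)\le\sup_{p'\in B_\delta(p)}\mathbb E\,w\big(N_{\ell_*}(p')\big).
$$

By the same continuity, the right side tends to $\mathbb E\,w(N_{\ell_*})$ as $\delta\to0$.

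If $d/(2\alpha)\notin\{2,3,\dots\}$, then $\ell_*=1$ or $\ell_*<d/(2\alpha)$, and Theorem 4 with $\ell=\ell_*$ gives the matching lower bound. In the remaining cases Theorem 4 applies with $\ell=\ell_*-1$. $\square$
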